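# STORAGE–SAMPLING TRADE-OFFS FOR SELECTION-OF-THE-BEST PROCEDURES WITH MEMORY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We ask how much simulation a selection procedure can save when each previously visited solution leaves behind a record of only $b$ bits. We consider $k$ independent normal solutions with a known common variance $\sigma^2$, indifference zone $\delta$ and fixed error probability $\alpha\le 1/2$. Each record is written separately, with the help of a shared random seed. For $k\ge 2^{6b}$ and large $b$, we prove that every choice of records and procedure has a worst-case expected cost of at least
$$k(\sigma/\delta)^2\,2^{-\kappa b-O(\log^2 b)}$$
new observations, where $\kappa=2+4/(3^{1/\alpha}-3)$. If, in addition, $1/\alpha$ is an integer, $\sigma/\delta\ge 4^b$ and the records are written from enough past data, we give a procedure that attains the exponent $\kappa$. In that regime each stored bit asymptotically divides the simulation effort by a factor that exceeds four and depends on the confidence level.

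## 1 INTRODUCTION

An optimization-via-simulation algorithm often meets the same solution more than once. Whatever it remembers from the first meeting can shorten the second, but whatever it remembers must also be stored. A search that visits very many solutions therefore has to weigh storage against simulation.

Pichitlamken and Nelson (2001) brought memory into the fully sequential procedure of Kim and Nelson (2001). Their *Sequential Selection with Memory* (SSM) retains raw observations, and an approximate version retains three summary statistics per solution. They observed that storage can become an obstacle, and they left the comparison of record-keeping options to future work. We make that comparison over all fixed-length records that are written one solution at a time, and over all procedures that might use them.

With no records, the worst-case cost of selection at a fixed confidence level is of order $k(\sigma/\delta)^2$ (Mannor and Tsitsiklis 2004; Even-Dar, Mannor and Mansour 2006). One might expect each bit to divide this cost by four, since a bit can halve the uncertainty about a mean and sampling cost is quadratic in precision. For a large number of solutions and small $\delta/\sigma$, we show that the guess is nearly right when $\alpha$ is small, but never exactly right. When $1/\alpha$ is an integer, the asymptotic factor per bit is $2^{\kappa(\alpha)}$, where
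$$\kappa(\alpha)=2+\frac{4}{3^{1/\alpha}-3}.$$
For other $\alpha\le1/2$, we place the exponent between $\kappa(1/\lceil1/\alpha\rceil)$ and $\kappa(\alpha)$. The gain over four comes from a randomized record that deliberately overlooks improvements of certain sizes.

Agrawal et al. (2023) found the optimal cost of selection with past data as $\alpha\to0$, assuming that the data are fully available. Hanna, Yang and Fragouli (2021) and Faizal et al. (2023) limit the bits that convey *new* observations. Assadi and Wang (2020) limit the number of solutions held at one time, and Huang et al. (2026) limit the working memory of a batched regret-minimizing algorithm. In our problem, new observations and working memory are unrestricted, and only the record of the past is short.

The closest ideas come from coding with side information (Wyner and Ziv 1976). The simpler of our two codes is the familiar modulo quantizer, which Mayekar, Suresh and Tyagi (2020) use for mean estimation. Comparing a record with an unforeseen standard also resembles the one-way "greater than" problem, for which Miltersen et al. (1998) determined the number of bits up to a constant factor. That constant factor becomes an exponent in our problem, so we need it exactly. We must also account for false alarms whose cost depends on how inferior the solution is. To our knowledge, the resulting trade-off has not been determined before.

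Section 2 states the problem. Section 3 presents our procedure, and Section 4 gives the lower bound. Examples appear in Section 5 and open questions in Section 6. All proofs are in the Appendix.

## 2 FRAMEWORK

Let $\pi_1,\ldots,\pi_k$ be the solutions to be compared. Observations from $\pi_i$ are normal with unknown mean $\mu_i$ and known variance $\sigma^2$, and all observations are independent. Fix $\delta>0$ and $0<\alpha\le1/2$. The *preference zone* consists of the mean vectors $\mu$ whose largest entry exceeds all others by at least $\delta$. We consider the correct-selection guarantee
$$\Pr\{\text{select the best}\}\ge1-\alpha\quad\text{for all }\mu\text{ in the preference zone},\tag{1}$$
and the stronger good-selection guarantee
$$\Pr\{\text{select some }\pi_i\text{ with }\mu_i>\max_j\mu_j-\delta\}\ge1-\alpha\quad\text{for all }\mu.\tag{2}$$

A *$b$-bit scheme* has two parts.

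* *Record keeping.* A random seed $\omega$ is drawn once, from a distribution that does not depend on $\mu$. For each $i$, a record $R_i$ with at most $2^b$ possible values is computed from $\omega$ and past observations of $\pi_i$.
* *Selection.* A procedure sees $\omega$ and the records. It takes new observations in any adaptive, randomized way, stops with probability one, and selects a solution.

The cost $N$ is the number of new observations. Probabilities and expectations average over the seed, the past data and the selection stage. The seed is not charged to the records; ours has a size that does not depend on $k$.

Formally, we require only that the records be independent given $\omega$, and that the conditional distribution $Q_i(\cdot\mid\mu_i,\omega)$ of $R_i$ involve no mean other than $\mu_i$. Thus the lower bound applies even if the writer of $R_i$ knows $\mu_i$ exactly. The writer does not know the means of the solutions with which $\pi_i$ will later compete. A solution's own raw observations or summary statistics, stored in finite precision, are records of this kind.

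As in the analysis of SSM, the set of solutions being compared is treated as fixed. Eckman and Henderson (2018) discuss what can happen when it depends on the past data.

Throughout, $\log$ means $\log_2$, and constants in $O(\cdot)$ depend only on $\alpha$.

## 3 PROCEDURE SSR

*Sequential Selection from Records* (SSR) rounds each past sample mean to a grid and stores a symbol for the grid point. Many grid points share each symbol. At selection time, SSR finds a good standard and sets a threshold $\theta$ just above its mean. For each solution it then looks up the first grid point above $\theta$ that carries the stored symbol. The solution is sampled until its mean is seen to fall short of that point, which is quick if the point is far away. In the lookup, SSR skips points whose distance above $\theta$ lies in a random *blind zone*.

A *code* consists of a periodic map $\chi$ from the integers to a finite set of symbols and a finite blind zone $W\subset\{1,2,\ldots\}$, both determined by $\omega$. For an integer $\theta$ and a symbol $c$ in the range of $\chi$, let
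$$t(c,\theta)=\min\{x>\theta:\ \chi(x)=c,\ x-\theta\notin W\}.$$
For an integer $L\ge8$, we say that the code has *reach* $L$ if:

* **(C1)** $\Pr\{\Delta\in W\}\le\alpha$ for every positive integer $\Delta$.
* **(C2)** For all integers $z\le\theta$, the distance $u=t(\chi(z),\theta)-z$ satisfies $u\ge4$ and $\mathrm E[u^{-2}]\le2L^{-2}$.

The *modulo code* has $\chi(x)=x\bmod L$ and $W=\emptyset$. It has reach $L$ and uses $L$ symbols.

The *folded code* uses fewer symbols when $L$ is large. For an integer $m\ge2$, define
$$
\begin{aligned}
n&=\lceil1/\alpha\rceil, & D&=(3^n-1)/2, & L&=m^D,\\
P_j&=L/m^{(3^j-1)/2}, & S_j&=mP_j\quad(1\le j\le n), & S_{n+1}&=0.
\end{aligned}
$$
Then $S_1=L$, $P_n=1$, and
$$S_{j+1}=P_j^3/L^2\quad\text{for }j<n.\tag{3}$$
The seed consists of an index $j$, uniform on $\{1,\ldots,n\}$, and shifts $\xi_0,\ldots,\xi_{m-1}$ that, given $j$, are independent and uniform on $\{0,\ldots,P_j-1\}$. Write each integer as $x=aS_j+qP_j+p$, with $0\le q<m$ and $0\le p<P_j$, and set
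$$\chi(x)=\bigl(a\bmod(L/S_j+1),\ \ q\bmod2,\ \ (p+\xi_q)\bmod P_j\bigr),$$
$$W=\{S_{j+1}+1,\ldots,S_j\}.$$

Equation (3) explains the number 3 in $\kappa$. An inferior solution shares its symbol with one of the $S_{j+1}$ points just above the threshold with probability about $S_{j+1}/P_j$. Dismissing this false alarm has a relative cost of about $P_j^{-2}$. Equation (3) makes the product equal to $L^{-2}$.

**Lemma 1.** *The folded code has reach $L=m^D$ and uses at most $4m^{D-1}$ symbols.*

Our last step uses median elimination (Even-Dar, Mannor and Mansour 2006), in the normal version stated by Yao, Zhao and Zhou (2026, Lemma A.2). Given $r$ solutions, a tolerance $0<\gamma\le\sigma$ and $0<\beta<0.1$, it returns a solution whose mean is within $\gamma$ of the best with probability at least $1-\beta$. It takes at most a universal constant times $r(\sigma/\gamma)^2\ln(8/\beta)$ observations. Drawing a good solution from a small random subset is also a known device; see Hassidim, Kupfer and Singer (2020).

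Choose units so that $\delta=10$. Fix a code with reach $L$, and let
$$\beta=\frac{\alpha}{3L^4},\qquad V=8\sigma^2\ln(2/\beta),\qquad v(h)=\lceil V/h^2\rceil.$$
The record of $\pi_i$ is $R_i=\chi(x_i)$, where $x_i$ is the integer nearest to the average of its first $v(1)$ past observations. The value $x_i$ is not kept.

**Procedure SSR**

1. *Initialization:* With probability $L^{-2}$, set $I=\{1,\ldots,k\}$ and go to *Final selection*.
2. *Standard:* Draw $L^2$ solutions uniformly with replacement, and take $v(1)$ new observations for each draw. Let $\pi_s$ be the draw with the largest average, $Y$. Set $\theta=\lceil Y\rceil+2$.
3. *Screening:* For each $i$, let $t_i=t(R_i,\theta)$. For $h=2^{\lfloor\log L\rfloor},\ldots,4,2,1$ in turn, take a new batch of $v(h)$ observations from $\pi_i$. Eliminate $\pi_i$, and stop sampling it, as soon as a batch average is below $t_i-2h$. Let $I$ contain $s$ and the indices of all survivors.
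4. *Final selection:* Apply median elimination to $I$, using new observations, tolerance $\delta/2$ and error probability $\beta$.

**Theorem 1.** *In the setting of Section 2, suppose the code has reach $L$ and every solution has at least $v(1)=O(1+(\sigma/\delta)^2\log L)$ past observations. Then SSR satisfies (2). If also $k\ge L^4$ and $\sigma/\delta\ge L$, then for every $\mu$,*
$$\mathrm E[N]=O\!\left(k\,\frac{\sigma^2}{\delta^2}\,\frac{\log L}{L^2}\right).$$

## 4 LOWER BOUND

The folded code divides the possible sizes of an improvement into $n$ ranges and gives up one of them at random. Many other designs are conceivable. A scheme might give up several ranges at once, treat different means or solutions differently, or adapt its screening to the configuration it sees. Our main result limits all of them. It needs only the weaker guarantee (1), and it counts cost only inside the preference zone.

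**Theorem 2.** *For each $\alpha\in(0,1/2]$ there is a constant $C$ with the following property. Let $\ell\ge2$ be an integer and let $k\ge4^\ell$. Suppose a $b$-bit scheme satisfies (1) and has*
$$\mathrm E[N]\le4^{-\ell}\,k(\sigma/\delta)^2\tag{4}$$
*for every $\mu\in[0,2^{\ell+1}\delta]^k$ in the preference zone. Then*
$$b\ \ge\ \left(1-\frac{2}{3^{1/\alpha}-1}\right)\ell-C\log^2\ell\ =\ \frac{2\ell}{\kappa(\alpha)}-C\log^2\ell.$$

The condition $k\ge4^\ell$ says that the budget in (4) is at least $(\sigma/\delta)^2$, roughly the cost of evaluating one solution to within $\delta$.

Let $N^*(b)$ be the infimum of $\sup_\mu\mathrm E[N]$ over all $b$-bit schemes that satisfy (1), with no limit on the amount of past data.

**Corollary 1.** *Fix $\alpha\in(0,1/2]$ and let $n=\lceil1/\alpha\rceil$. For all sufficiently large $b$ and all $k\ge2^{6b}$,*
$$N^*(b)\ge k(\sigma/\delta)^2\,2^{-\kappa(\alpha)b-O(\log^2b)}.$$
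*If also $\sigma/\delta\ge4^b$, then*
$$N^*(b)\le k(\sigma/\delta)^2\,2^{-\kappa(1/n)b+O(\log b)}.$$
*The exponents agree when $1/\alpha$ is an integer. Both bounds remain true if (2) replaces (1).*

## 5 ILLUSTRATIVE EXAMPLES

Take $\alpha=1/2$ and $m=10$, so that $L=10{,}000$. When $j=1$, the folded code uses 4,000 symbols and is blind to points between 11 and 10,000 grid steps above the threshold. When $j=2$, it uses 2,002 symbols and is blind to points between 1 and 10 steps above it. No distance is overlooked in both cases. The modulo code would take 10,000 symbols for the same $L$.

Table 1 lists the exact exponents given by Corollary 1.

*Table 1: Asymptotic Value of One Stored Bit per Solution*

| $1-\alpha$ | $\kappa(\alpha)$ | Saving per bit, $2^{\kappa(\alpha)}$ |
|---|---|---|
| 1/2 | $2+2/3$ | 6.350 |
| 2/3 | $2+1/6$ | 4.490 |
| 0.75 | $2+2/39$ | 4.145 |
| 0.80 | $2+1/60$ | 4.046 |
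| 0.90 | $2+2/29523$ | 4.0002 |

The last row is the confidence level at which Pichitlamken and Nelson (2001) tested SSM. There the advantage of folding is purely asymptotic, since $D=29{,}524$. The useful conclusion comes from the lower bound: no scheme improves on the exponent of the modulo code by as much as $0.0001$. That code keeps the low-order digits of the rounded sample mean and leaves the high-order digits to be recovered by a little new simulation.

## 6 THE FUTURE

For normal solutions with a known common variance and separately written records, we have found the rate at which storage can be exchanged for simulation when $k$ and $\sigma/\delta$ are large and $1/\alpha$ is an integer. For other $\alpha$ we have only the two bounds of Corollary 1. These determine the excess of the exponent over 2 to within a constant factor.

Our lower bound uses the fact that, among many solutions, a typical inferior one is rarely selected. It does not determine the trade-off for small neighborhoods. We also leave open jointly written records, and a version of SSR for unknown and unequal variances. Theorem 2 already applies to procedures that allow such variances, because they must handle the case studied here.

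## APPENDIX

### A.1 Proof of Lemma 1

Since $S_j\le L$, the number of symbols is at most $2P_j(L/S_j+1)\le4L/m$. The $n$ possible blind zones are disjoint, so $\Pr\{\Delta\in W\}\le1/n\le\alpha$. This is (C1).

Fix $j$, and call the integers with a given value of $a$ a *segment*. Consider two distinct integers with the same symbol. If their segments differ, then their values of $a$ differ by at least $L/S_j+1$, so they are more than $L$ apart. If they share a segment, then their values of $q$ are distinct and have the same parity, so they are more than $P_j$ apart.

Let $z\le\theta$ and $t=t(\chi(z),\theta)$. If $t$ and $z$ lie in different segments, then $u>L$.

Otherwise $0<t-\theta\le t-z<S_j$. Because $t-\theta\notin W$, we must have $t-\theta\le S_{j+1}$. This forces $j<n$, and hence $u>P_j\ge P_{n-1}\ge8$. Each integer in $(\theta,\theta+S_{j+1}]$ that shares the segment of $z$ receives the symbol of $z$ with probability at most $1/P_j$ over the shifts. This case therefore has probability at most $S_{j+1}/P_j$. By (3),
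$$\mathrm E[u^{-2}\mid j]\le L^{-2}+S_{j+1}/P_j^3\le2L^{-2},$$
which gives (C2). ∎

### A.2 Proof of Theorem 1

Call an average of $v(h)$ observations *accurate* if it is within $h/2$ of the true mean. It is inaccurate with probability at most $2\exp(-v(h)h^2/(8\sigma^2))\le\beta$. If the past average of $\pi_i$ is accurate, then $|x_i-\mu_i|\le1$. If all averages in Step 2 are accurate, then
$$\mu_s>\theta-7/2,\qquad\text{and every drawn solution has mean at most }\theta-3/2.\tag{5}$$

*Validity.* Fix a best solution $\pi_*$. Let $G$ be the event that median elimination succeeds and that the following averages, if taken, are accurate: those of Step 2, the past average of $\pi_*$, and the screening averages of $\pi_*$. Then
$$\Pr(G^c)\le(L^2+\log L+3)\beta\le\alpha L^{-2}.$$
If Step 1 jumps to Step 4, the selection is good on $G$. Suppose it does not jump, $G$ occurs, and $x_*-\theta\notin W$.

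* If $\mu_*\le\theta+1$, then (5) shows that the selected mean is at least $\mu_s-5>\mu_*-10$.
* If $\mu_*>\theta+1$, then $x_*>\theta$, so $t_*\le x_*$. Each screening average of $\pi_*$ is at least $x_*-1-h/2\ge t_*-2h$. Thus $\pi_*$ survives, and the selected mean is at least $\mu_*-5$.

The difference $x_*-\theta$ is independent of $\omega$. By (C1), the error probability is at most $(1-L^{-2})\alpha+\alpha L^{-2}=\alpha$.

*Cost.* Since $\sigma/\delta\ge L$, we have $v(h)\le2V/h^2$ for all $h\le L$. Screening one solution through stage $h$ therefore costs at most $3V/h^2$. Step 4 costs $O(V)$ per member of $I$. The jump in Step 1 contributes $O(kV/L^2)$ to $\mathrm E[N]$. Step 2 and the inclusion of $s$ in $I$ contribute $O(L^2V)$, which is $O(kV/L^2)$ because $k\ge L^4$.

Now condition on no jump. Call $\pi_i$ *ordinary* if $x_i\le\theta$ and $|x_i-\mu_i|\le1$. By (5), a solution is ordinary unless its past average is inaccurate, some average in Step 2 is inaccurate, or its mean exceeds the means of all drawn solutions. The expected number of solutions of the last kind is at most
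$$\sum_{r=1}^k(1-r/k)^{L^2}\le k/L^2.$$
So the expected number that are not ordinary is at most $k/L^2+k(L^2+1)\beta\le2k/L^2$. Each of them costs $O(V)$.

For an ordinary solution, let $u=t_i-x_i\ge4$, and let $h$ be the largest power of two not exceeding $\min(u/4,L)$. An accurate average at stage $h$ is at most
$$x_i+1+h/2\le t_i-4h+1+h/2<t_i-2h,$$
and so eliminates the solution. Given $\omega$, $x_i$ and $\theta$, its expected cost in Steps 3 and 4 is therefore $O(V(u^{-2}+L^{-2}+\beta))$. The pair $(x_i,\theta)$ is independent of $\omega$, so (C2) bounds the average of this cost by $O(V/L^2)$.

Summing over the solutions gives $\mathrm E[N]=O(kV/L^2)$, and $V=O((\sigma/\delta)^2\log L)$. ∎

### A.3 Proof of Theorem 2

We view the records as a random coloring of a grid of means. Few colors force each color to be reused often. We show that reuse at any given scale is unlikely, and then combine the scales with suitable weights.

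By enlarging $C$, we may assume that $\ell$ exceeds any given constant depending on $\alpha$. Set
$$\varepsilon=1/\ell,\qquad\lambda=\log(5/\varepsilon^5),\qquad\Gamma=1+\lambda+3\lambda\lceil\log_3\ell\rceil=O(\log^2\ell).$$

Let $J$ be uniform on $\{1,\ldots,k-1\}$ and independent of $\omega$. Given $(\omega,J)$, assign to each $x\in\{0,\ldots,2^\ell-1\}$ an independent *color* $\chi(x)$ drawn from $Q_J(\cdot\mid2\delta x,\omega)$.

For $d=0,\ldots,\ell$, divide this grid into consecutive *blocks of depth $d$*, each of length $2^{\ell-d}$. If $B$ is a block of depth $y\ge1$, let $B^+$ be the block of depth $\lceil y/3\rceil$ that contains it. Let $B^-$ be the part of $B^+$ to the left of $B$.

The next lemma is the only place where the selection procedure enters. It plants a better solution among inferior ones, as in Mannor and Tsitsiklis (2004). It then asks whether that solution's sample size crosses a threshold, a device also used by Huang et al. (2026).

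**Lemma 2.** *For each block $B$ of depth $y\ge1$ there is a set of colors $A_B$, determined by $(\omega,J)$, such that*
$$\Pr\{\chi(x)\in A_B\}\ge1-\alpha-3\varepsilon\quad\text{for every }x\in B,\tag{6}$$
$$\mathrm E\bigl[\#\{x\in B^-:\chi(x)\in A_B\}\bigr]\le4|B|/\varepsilon^3.\tag{7}$$

*Proof.* If $B^-$ is empty, let $A_B$ contain every color. Otherwise put
$$d=\lceil y/3\rceil,\qquad S=|B^+|=2^{\ell-d},\qquad x_0=\min B,\qquad T=\left(\frac{\varepsilon\sigma}{\delta S}\right)^2.$$

In the *null experiment*, $\mu_k=(2x_0-1)\delta$ and $\mu_i=2\delta z_i$ for $i<k$. The $z_i$ are uniform on $B^-$, independently of each other and of $(\omega,J)$. Every such configuration lies in the preference zone and in $[0,2^{\ell+1}\delta]^k$.

Let $F$ be the event that $\pi_J$ is selected or receives more than $T$ new observations. In the null experiment $J$ is independent of the run. Markov's inequality, (4) and $k\ge4^\ell\ge4^d$ give
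$$\Pr\nolimits_{\rm null}(F)\le\frac{1+\mathrm E[N]/T}{k-1}\le\frac{1+k4^{-d}/\varepsilon^2}{k-1}\le\frac{4^{1-d}}{\varepsilon^2}.\tag{8}$$

Now leave the other solutions as in the null experiment, set $R_J$ equal to $c$, and let the new observations from $\pi_J$ have mean $2\delta x$. Write $f(c,x)$ for the resulting conditional probability of $F$ given $(\omega,J)$. Because the records are independent given $\omega$, the probability of $F$ when $\pi_J$ truly has mean $2\delta x$ is $\mathrm E[f(\chi(x),x)]$.

Whether $F$ occurs depends on the new observations from $\pi_J$ only through the first $\lfloor T\rfloor$. For $x\in B^+$, changing their mean from $2\delta x_0$ to $2\delta x$ changes their joint distribution by at most $2\delta S\sqrt T/(\sigma\sqrt{2\pi})\le\varepsilon$ in total variation. Hence
$$|f(c,x)-f(c,x_0)|\le\varepsilon\quad\text{for all }x\in B^+.$$
Define $A_B=\{c:f(c,x_0)>2\varepsilon\}$.

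If $\pi_J$ has mean $2\delta x$ with $x\in B$, then it is best by at least $\delta$. So (1) gives $\mathrm E[f(\chi(x),x)]\ge1-\alpha$. Since $f(c,x)\le3\varepsilon$ for $c\notin A_B$, we obtain (6).

For $x\in B^-$ and $c\in A_B$ we have $f(c,x)\ge\varepsilon$. The average of $\mathrm E[f(\chi(x),x)]$ over $x\in B^-$ equals $\Pr_{\rm null}(F)$. By (8), the left side of (7) is at most
$$S\,4^{1-d}/\varepsilon^3=4\cdot2^{\ell-3d}/\varepsilon^3\le4|B|/\varepsilon^3,$$
because $3d\ge y$. ∎

Let $Z$ be a uniform grid point, independent of $(\omega,J,\chi)$. Let $K_d$ count the points of color $\chi(Z)$ in the depth-$d$ block containing $Z$. For real $t\in[0,\ell]$, define
$$H(t)=\log K_{\lceil t\rceil}.$$
This random function is nonincreasing, and $H(\ell)=0$. Call $y\in(0,\ell]$ *bad* if $H(y/3)-H(y)>\lambda$, and let $\mathcal Y$ be the set of bad points. Since $\lceil y/3\rceil=\lceil\lceil y\rceil/3\rceil$, the set $\mathcal Y$ is a union of intervals $(r-1,r]$ with $r$ an integer.

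**Lemma 3.** *For every $y\in(0,\ell]$, $\Pr\{y\in\mathcal Y\}\le\alpha+5\varepsilon$.*

*Proof.* We may take $y$ to be an integer. Put $d=\lceil y/3\rceil$, and condition on the depth-$y$ block $B$ that contains $Z$. Let $K^-$ count the points of $B^-$ with color $\chi(Z)$.

Average over $Z\in B$ and group the points of $B$ by color. The number of points in a group cancels the denominator $K_y$ below, so
$$\mathrm E\!\left[\mathbb 1(\chi(Z)\in A_B)\frac{K^-}{K_y}\right]\le\frac{\mathrm E\bigl[\#\{x\in B^-:\chi(x)\in A_B\}\bigr]}{|B|}\le\frac4{\varepsilon^3}.$$
By (6) and Markov's inequality, $K^-\le4K_y/\varepsilon^4$ with probability at least $1-\alpha-4\varepsilon$.

Now remove the conditioning on $B$. Given $\chi$, the depth-$d$ block of $Z$ and the color of $Z$, the point $Z$ is uniform among the $K_d$ points of that color in that block. Its rank from the left therefore exceeds $\varepsilon K_d$ with probability at least $1-\varepsilon$. The rank is at most $K^-+K_y$. Thus, with probability at least $1-\alpha-5\varepsilon$,
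$$\varepsilon K_d<K^-+K_y\le5K_y/\varepsilon^4,$$
and then $H(y/3)-H(y)\le\lambda$. ∎

We next choose the weights. For $g>0$, let $\nu_g$ be the image under $y\mapsto\min(y,\ell)$ of the measure on $(0,3\ell]$ with density $2/((2y+3g)\ln3)$. For $0\le x<x'<\ell$,
$$\nu_g((x,x'])=\log_3\frac{2x'+3g}{2x+3g},\qquad\nu_g((x,\ell])=\log_3\frac{6\ell+3g}{2x+3g}.\tag{9}$$
In particular, the total mass is $\log_3(1+2\ell/g)$. The following lemma is deterministic.

**Lemma 4.** *Suppose $H(0)\ge g+\Gamma$ for some $g>0$, and*
$$H(t)-H(t')\le t'-t+\lambda\quad\text{whenever }0\le t\le t'\le\ell.\tag{10}$$
*Then $\nu_g(\mathcal Y)\ge1$.*

*Proof.* Call $[y/3,y]$ a *good window* if $y\in(0,\ell]\setminus\mathcal Y$. Across a good window, $H$ falls by at most $\lambda$. Let $U$ be the set of points of $(0,\ell]$ that lie in no good window, and write $|\cdot|$ for length. Note that $U\subset\mathcal Y$.

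We first show that $|U|\ge g$. Divide $[1,\ell]$ into at most $\lceil\log_3\ell\rceil$ intervals $[a,a']$ with $a'\le3a$. A window that meets such an interval must contain $a$ or $a'$.

Let $A$ consist of $a$ and all points of $[a,a']$ that share a good window with $a$. Define $A'$ in the same way for $a'$. Every point strictly above $\sup A$ and strictly below $\inf A'$ belongs to $U$. For $t\in A$ and $t'\in A'$,
$$H(a)-H(t)\le\lambda,\qquad H(t)-H(t')\le\max(t'-t,0)+\lambda,\qquad H(t')-H(a')\le\lambda.$$
Add these inequalities, and let $t\to\sup A$ and $t'\to\inf A'$. This gives
$$H(a)-H(a')\le|U\cap[a,a']|+3\lambda.$$
Summing over the intervals and using $H(0)-H(1)\le1+\lambda$, we get $H(0)\le|U|+\Gamma$. Hence $|U|\ge g$.

Now let $(x,x']$ be a maximal interval of $\mathcal Y$ for which $u=|U\cap(x,x']|$ is positive. If $x'<\ell$, then the points just above $x'$ are not bad, and their windows cover $(x'/3,x']$. Therefore $x'\ge3(x+u)$. If $x'=\ell$, then $\ell\ge x+u$. In either case, (9) gives
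$$\nu_g((x,x'])\ge\log_3\frac{6x+6u+3g}{2x+3g}=\log_3\left(3-\frac{6(g-u)}{2x+3g}\right).$$
For $u\ge g$, the right side is at least 1. For $u<g$, it is at least $\log_3(1+2u/g)\ge u/g$, by concavity of the logarithm.

So each maximal interval has mass at least $\min(1,u/g)$. The corresponding values of $u$ sum to $|U|\ge g$, and thus $\nu_g(\mathcal Y)\ge1$. ∎

*Completion of the proof.* Let $g=\ell-b-\log\ell-\Gamma$. If $g\le0$, the theorem is immediate, so assume $g>0$. We check that the hypotheses of Lemma 4 hold with probability at least $1-2\varepsilon$.

There are at most $2^b$ colors. Those used fewer than $\varepsilon2^{\ell-b}$ times cover at most a fraction $\varepsilon$ of the grid. Hence
$$H(0)\ge\ell-b-\log\ell=g+\Gamma$$
with probability at least $1-\varepsilon$.

For integers $d<y$, sum $K_d/K_y$ over the possible positions of $Z$ within one depth-$d$ block. Each color contributes its number of points times the number of depth-$y$ sub-blocks in which it appears. Therefore $\mathrm E[K_d/K_y]\le2^{y-d}$. There are at most $\ell^2$ pairs $d<y$. By Markov's inequality, with probability at least $1-\varepsilon$ we have $K_d/K_y\le\ell^32^{y-d}$ for all of them. Since $1+3\log\ell\le\lambda$, this implies (10).

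Lemma 4, Fubini's theorem and Lemma 3 now give
$$1-2\varepsilon\le\mathrm E[\nu_g(\mathcal Y)]\le(\alpha+5\varepsilon)\log_3(1+2\ell/g).$$
With $\varepsilon=1/\ell$, this says that $1+2\ell/g\ge3^{1/\alpha-O(1/\ell)}$. Consequently
$$g\le\frac{2\ell}{3^{1/\alpha}-1}+O(1).$$
Substituting into $b=\ell-g-\log\ell-\Gamma$ proves the theorem. ∎

### A.4 Proof of Corollary 1

For the lower bound, take $\ell=\lceil\kappa(\alpha)b/2+C'\log^2b\rceil$. Since $\kappa(\alpha)\le8/3$, we have $\ell\le3b$ for large $b$, and so $k\ge4^\ell$. If the constant $C'$ is large enough, then $2\ell/\kappa(\alpha)-C\log^2\ell>b$ for large $b$. By Theorem 2, no $b$-bit scheme satisfies both (1) and (4). Hence $N^*(b)\ge4^{-\ell}k(\sigma/\delta)^2$.

For the upper bound, use the folded code with $m=\lfloor2^{(b-2)/(D-1)}\rfloor$, which is at least 2 for large $b$. By Lemma 1 it has at most $2^b$ symbols. Its reach satisfies
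$$\log L=\frac{D}{D-1}\,b-O(1)=\frac{\kappa(1/n)}2\,b-O(1).$$
Because $D\ge4$, we also have $L\le2^{4b/3}$. Thus $k\ge L^4$ and $\sigma/\delta\ge L$, and Theorem 1 gives the stated bound.

SSR satisfies (2), and (2) implies (1), so both bounds hold under either guarantee. ∎
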